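\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Bcal}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\operatorname{av}\!\left(#1\right)}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{A Short Convergence Proof for the Monte Carlo\\
Policy Gradient Method in Binary Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Monte Carlo policy gradient (MCPG) method of Chen, Chen, Li, Ao and Wen
solves binary optimization problems by training a sampling policy on the output
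of parallel Markov chains. Its convergence to stationary points was derived from
a concentration inequality for Markov chains. We give an elementary and
self-contained proof. The assumptions on the policy bound the expected sum of a
centered function along a chain, whatever the starting point. This one estimate
controls the bias of the gradient, its variance, and the error of the empirical
baseline. The resulting bound has explicit constants, is uniform in the initial
distributions, and carries no logarithmic factor in the number of iterations.
\end{abstract}

\section{Introduction}
A binary optimization problem has the form
\[
    \min_x\ f(x),\quad \text{s.t.}\quad x\in\Bcal_n=\{-1,1\}^n,
\]
with an arbitrary real function $f$. The MCPG method \cite{mcpg} replaces it by
the minimization of a smooth loss $L_\lambda(\theta)$ over the parameters of a
distribution on $\Bcal_n$. Each iteration estimates $\nabla L_\lambda$ from $k$
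batches of $m$ Markov chain Monte Carlo (MCMC) samples and takes a gradient step.

The main theorem of \cite{mcpg} is its Theorem~1 (all numbers and comments refer
to the arXiv version). Let $l$ be a Lipschitz constant of $\nabla L_\lambda$. For
stepsizes $\eta_t\le 1/(2l)$, the theorem asserts that
\begin{equation}\label{eq:goal1}
    \min_{1\le t\le\tau}\E\norm{\nabla L_\lambda(\theta^t)}^2
    = O\left(\frac{1}{\sum_{t=1}^\tau\eta_t}
    +\frac{\sum_{t=1}^\tau\eta_t^2}{mk\sum_{t=1}^\tau\eta_t}+\frac1{m^2}\right),
\end{equation}
and that in the special case $\eta_t=c\sqrt{mk/t}$, $c\le 1/(2l)$,
\begin{equation}\label{eq:goal2}
    \min_{1\le t\le\tau}\E\norm{\nabla L_\lambda(\theta^t)}^2
    = O\left(\frac{\log\tau}{\sqrt{mk\tau}}+\frac1{m^2}\right).
\end{equation}

The difficulty is that the samples are dependent and are not in equilibrium. In
\cite{mcpg}, the bias is bounded by following the chi-square divergence along the
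chain. The variance is bounded by a second argument, which imports the Hoeffding
inequality for Markov chains of Fan, Jiang and Sun \cite{fan}, integrates the
tail, and passes from scalars to vectors. The related analysis of Li, Chen, Chen
and Wen \cite{li} rests on a Bernstein inequality for Markov chains.

\subsection{Our contributions}
We prove \eqref{eq:goal1} and \eqref{eq:goal2} without using any result of these
papers.
\begin{itemize}
    \item \textbf{One first-moment estimate.} The bound on $\log p_\theta$
          assumed in \cite{mcpg} serves there to bound the integrand. We also use
          it to bound the expected sum of a centered function along a chain
          \emph{from every starting point}. At the first sample this is the bias
          bound. At the later samples it gives the variance bound. The
          concentration inequality, the tail integral, the scalar reduction and
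          the chi-square divergence all drop out.
    \item \textbf{The complete statement.} The same argument settles two points
          that the proof in \cite{mcpg} does not cover. The variance bound there
          is proportional to $(1+k\log(1+\chi))/(mk)$, where $\chi$ measures the
          initial distance from equilibrium, so it is not $O(1/(mk))$ for fixed
          $\chi>0$. Also, the advantage is treated there as a fixed function,
          although its baseline is computed from the samples.
    \item \textbf{Slightly stronger conclusions.} We allow $\eta_t\le1/l$ and
          arbitrary initial distributions, and we remove the factor $\log\tau$
          from \eqref{eq:goal2}.
\end{itemize}

\subsection{Comparison with other MCMC error analyses}
We know of no earlier proof of \eqref{eq:goal1} for MCPG that avoids
concentration inequalities. For one chain and a fixed integrand, however, bias
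and mean square error of order $1/m$ are well known; see
\cite[Proposition~5]{afm}. Rudolf \cite{rudolf} and Beznosikov et al.\
\cite[Lemma~1]{bez} treat the stationary chain first and then correct for the
start, the latter by a maximal coupling. Closest to our Lemma~\ref{lem:chain} are
{\L}atuszy\'nski and Niemiro \cite[Theorem~3.1]{ln} and Dong, Wang and Cui
\cite[Appendix~E]{dong}. They expand the square and estimate the cross terms from
a given mixing bound. To reach \eqref{eq:goal1} from such results one must still
supply the mixing bound, the bias, the gain from parallel chains and the
baseline. Lemmas~\ref{lem:chain} and~\ref{lem:error} obtain all of this directly
from the spectral gap.

The individual devices are classical, and we claim only their combination into a
short proof. Moments of dependent sums are bounded through conditional
expectations of later partial sums by Dedecker and Doukhan \cite{dd}, and we use
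the easiest case of that idea. Passing from a spectral gap to a pointwise bound
through the smallest stationary probability is standard \cite[Chapter~12]{lp}.
The descent step is that of Ghadimi and Lan \cite{gl}, in the form for biased
gradients used in \cite{as,mcpg}. Removing a logarithm by keeping only the later
iterations is familiar from suffix averaging \cite{rss}.

\subsection{Organization}
Section~\ref{sec:model} recalls the model and the algorithm.
Section~\ref{sec:theory} contains the proof. Section~\ref{sec:scope}, which the
proof does not use, examines the hypotheses on the stepsizes and the sampler.
Section~\ref{sec:conclusion} concludes.

\section{The probabilistic model and the MCPG method}\label{sec:model}

\subsection{Parameterized probabilistic model}
Let $T:\Bcal_n\to\Bcal_n$ be the filter function, for instance a local search. It
enters only through $F=f\circ T$ and $B=\max_x|F(x)|$. Let $p_\theta$,
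$\theta\in\R^d$, be positive distributions on $\Bcal_n$ such that
$\phi(x;\theta)=\log p_\theta(x)$ is differentiable in $\theta$. For a fixed
$\lambda\ge0$, the loss is
\[
    L_\lambda(\theta)=\E_{p_\theta}[F+\lambda\phi].
\]
Gradients are taken in $\theta$, and norms are Euclidean. From
$\nabla p_\theta=p_\theta\nabla\phi$ and $\sum_xp_\theta(x)=1$ we get the usual
policy gradient identities \cite{williams}:
\begin{equation}\label{eq:grad}
    \E_{p_\theta}[\nabla\phi]=0,\qquad
    \nabla L_\lambda(\theta)=\E_{p_\theta}[(F+\lambda\phi)\nabla\phi].
\end{equation}

\subsection{Parallel sampling and the update}\label{sec:sampling}
We use the sampling model of the analysis in \cite[Lemma~3]{mcpg}. Let $P_\theta$
be a Metropolis--Hastings transition matrix with target $p_\theta$, so that it is
reversible with respect to $p_\theta$. At iteration $t$, conditionally on the
past, the batches $(s_i^1,\dots,s_i^m)$, $1\le i\le k$, are independent Markov
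chains with transition matrix $P_{\theta^t}$. Their initial distributions are
arbitrary and may depend on $i$ and on the past. This allows a burn-in period, or
a restart from the best points found so far.

Write $\av{h}=\frac1{mk}\sum_{i,j}h(s_i^j)$ for the sample average of a function
$h$. Given deterministic stepsizes $\eta_t>0$, MCPG performs the update
\begin{equation}\label{eq:update}
    \theta^{t+1}=\theta^t-\eta_t\bar g,\qquad
    \bar g=\av{(F+\lambda\phi-\av{F})\nabla\phi},
\end{equation}
where $\phi$ and $\nabla\phi$ are evaluated at $\theta^t$.

\section{Theoretical analysis}\label{sec:theory}
The hypotheses are those of \cite{mcpg}.

\begin{assumption}\label{asm}
    There are constants $M_1,M_2,M_3>0$ such that, for all $x,\theta,\theta'$,
    \[
        |\phi(x;\theta)|\le M_1,\qquad \norm{\nabla\phi(x;\theta)}\le M_2,\qquad
        \norm{\nabla\phi(x;\theta)-\nabla\phi(x;\theta')}\le M_3\norm{\theta-\theta'}.
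    \]
\end{assumption}

\begin{definition}[spectral gap]
    If $1=\lambda_1\ge\dots\ge\lambda_{2^n}$ are the eigenvalues of $P_\theta$,
    set $\gamma(P_\theta)=\frac12(1-\max\{|\lambda_2|,|\lambda_{2^n}|\})$ and
    $\gamma=\inf_\theta\gamma(P_\theta)$.
\end{definition}

Throughout this section Assumption~\ref{asm} holds and, as in \cite{mcpg},
$\gamma>0$. We put
\[
    \kappa=\sum_{r\ge0}\min\bigl\{1,\,e^{M_1/2}(1-2\gamma)^r\bigr\}<\infty,\qquad
    \varepsilon=\frac{\kappa}{m},\qquad G=(2B+\lambda M_1)M_2 .
\]

\subsection{Sampling error}
In this subsection we fix an iteration and condition on the past, so that
$\theta=\theta^t$ and $P=P_\theta$ are fixed. A scalar or vector valued function
$h$ on $\Bcal_n$ is \emph{centered} if $\E_{p_\theta}[h]=0$.

\begin{lemma}\label{lem:chain}
    If $h$ is centered and $\norm{h(x)}\le1$ for all $x$, then
    \[
        \norm{\E\av{h}}\le\varepsilon,\qquad
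        \E\norm{\av{h}}^2\le\sigma^2
        :=\min\Bigl\{2\varepsilon,\ \varepsilon^2+\frac{2\varepsilon}{k}\Bigr\}.
    \]
\end{lemma}
\begin{proof}
    The matrix $P$ is self-adjoint on $L^2(p_\theta)$, and its eigenvalues on
    centered functions have modulus at most $1-2\gamma$. Since
    $p_\theta(x)\ge e^{-M_1}$, every $x$ satisfies
    \begin{equation}\label{eq:pointwise}
        e^{-M_1}\norm{P^rh(x)}^2\le\E_{p_\theta}\norm{P^rh}^2\le(1-2\gamma)^{2r}.
    \end{equation}
    Also $\norm{P^rh(x)}\le1$. Let $x_1,\dots,x_m$ be one of the chains and let
    $R_j=h(x_j)+\dots+h(x_m)$. Then
    \begin{equation}\label{eq:key}
        \norm{\E[R_j\mid x_j]}\le\sum_{r\ge0}\norm{P^rh(x_j)}\le\kappa,
        \qquad 1\le j\le m.
    \end{equation}
    Because $\norm{R_1}^2=\sum_j\bigl(2\ip{h(x_j)}{R_j}-\norm{h(x_j)}^2\bigr)$,
    this gives both
    \[
        \norm{\E R_1}\le\kappa\qquad\text{and}\qquad
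        \E\norm{R_1}^2\le2\sum_{j=1}^m\E\ip{h(x_j)}{\E[R_j\mid x_j]}\le2m\kappa .
    \]
    Thus $\av{h}$ is the average of $k$ independent vectors $R_1/m$, each with
    mean of norm at most $\varepsilon$ and second moment at most $2\varepsilon$.
    The average obeys the same two bounds by convexity, and its variance is at
    most $2\varepsilon/k$ by independence.
\end{proof}

The gradient error, including the baseline, is built from three such averages.

\begin{lemma}\label{lem:error}
    The error $\xi=\bar g-\nabla L_\lambda(\theta)$ satisfies
    $\norm{\E\xi}\le4G\varepsilon$ and $\E\norm{\xi}^2\le9G^2\sigma^2$.
\end{lemma}
\begin{proof}
    Let $b=F-\E_{p_\theta}[F]$ and
    $a=(b+\lambda\phi)\nabla\phi-\nabla L_\lambda(\theta)$. By \eqref{eq:grad},
    the functions $a$, $b$ and $\nabla\phi$ are centered. They are bounded by
    $2G$, $2B$ and $M_2$, respectively, and \eqref{eq:update} reads
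    \[
        \xi=\av{a}-\av{b}\av{\nabla\phi}.
    \]
    Apply Lemma~\ref{lem:chain} to each of them after scaling. For the product,
    use the Cauchy--Schwarz inequality in the first estimate below and
    $|\av{b}|\le2B$ in the second:
    \[
        \norm{\E\xi}\le2G\varepsilon+2BM_2\sigma^2\le4G\varepsilon,\qquad
        \bigl(\E\norm{\xi}^2\bigr)^{1/2}\le2G\sigma+2BM_2\sigma\le3G\sigma.
        \qedhere
    \]
\end{proof}

\subsection{Convergence analysis}

\begin{lemma}\label{lem:smooth}
    The gradient $\nabla L_\lambda$ is Lipschitz, and
    $\sup L_\lambda-\inf L_\lambda\le\Delta:=2B+\lambda M_1$.
\end{lemma}
\begin{proof}
    By \eqref{eq:grad}, $\nabla L_\lambda$ is a finite sum of products
    $p_\theta\cdot(F+\lambda\phi)\cdot\nabla\phi$. Each factor is bounded and
    Lipschitz in $\theta$, by Assumption~\ref{asm} and
    $\norm{\nabla p_\theta}\le M_2$. The second claim follows from
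    $-B-\lambda M_1\le F+\lambda\phi\le B$.
\end{proof}

Let $l>0$ be any Lipschitz constant of $\nabla L_\lambda$.

\begin{theorem}\label{thm}
    Let Assumption~\ref{asm} hold, let $\gamma>0$, and let $\{\theta^t\}$ follow
    \eqref{eq:update}. Suppose that $1\le t_0\le\tau$ and that $\eta_t\le1/l$ for
    $t_0\le t\le\tau$. Then
    \begin{equation}\label{eq:main}
        \min_{1\le t\le\tau}\E\norm{\nabla L_\lambda(\theta^t)}^2\le
        \frac{2\Delta}{\sum_{t=t_0}^\tau\eta_t}
        +\frac{18\,lG^2\kappa\sum_{t=t_0}^\tau\eta_t^2}{mk\sum_{t=t_0}^\tau\eta_t}
        +\frac{25\,G^2\kappa^2}{m^2}.
    \end{equation}
    If $\eta_t=c\sqrt{mk/t}$ and $\eta_{\lceil\tau/2\rceil}\le1/l$, then
    \begin{equation}\label{eq:rate}
        \min_{1\le t\le\tau}\E\norm{\nabla L_\lambda(\theta^t)}^2\le
        \frac{4\Delta/c+26\,c\,lG^2\kappa}{\sqrt{mk\tau}}
        +\frac{25\,G^2\kappa^2}{m^2}.
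    \end{equation}
\end{theorem}
\begin{proof}
    Let $\E_t$ denote expectation given the past at iteration $t$. Write
    $g=\nabla L_\lambda(\theta^t)$ and $u=\E_t\bar g=g+\E_t\xi$. The variance of
    $\bar g$ is at most $\E_t\norm{\xi}^2$. We use in turn smoothness, the bound
    $l\eta_t\le1$, and Lemma~\ref{lem:error} with
    $\sigma^2\le\varepsilon^2+2\varepsilon/k$:
    \begin{align*}
        2\bigl(\E_tL_\lambda(\theta^{t+1})-L_\lambda(\theta^t)\bigr)
         & \le-2\eta_t\ip{g}{u}+l\eta_t^2\bigl(\norm{u}^2+\E_t\norm{\xi}^2\bigr)   \\
         & \le-\eta_t\norm{g}^2+\eta_t\norm{\E_t\xi}^2+l\eta_t^2\,\E_t\norm{\xi}^2 \\
         & \le-\eta_t\norm{g}^2+25G^2\varepsilon^2\eta_t
        +\frac{18\,lG^2\varepsilon}{k}\,\eta_t^2 .
    \end{align*}
    Take expectations and sum over $t_0\le t\le\tau$. The left side telescopes to
    a quantity that is at least $-2\Delta$, which proves \eqref{eq:main}.

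    For \eqref{eq:rate}, take $t_0=\lceil\tau/2\rceil$. The sums involve at least
    $\tau/2$ stepsizes, all in $[\eta_\tau,\sqrt2\,\eta_\tau]$. Hence
    $\sum\eta_t\ge\frac c2\sqrt{mk\tau}$ and
    $\sum\eta_t^2\big/\sum\eta_t\le c\sqrt{2mk/\tau}$, and $18\sqrt2<26$.
\end{proof}

The case $t_0=1$ of \eqref{eq:main} is \eqref{eq:goal1}, and \eqref{eq:rate}
implies \eqref{eq:goal2} for $\tau\ge2$. The condition
$\eta_{\lceil\tau/2\rceil}\le1/l$ holds for every $\tau$ under the hypothesis
$\eta_t\le1/(2l)$ of \cite{mcpg}. If only $c\le1/(2l)$ is assumed, it holds for
all $\tau\ge mk/2$.

\begin{remark}[size of $\kappa$]
    Let $\beta=1/(1+M_1)$. From $\min\{1,z\}\le z^\beta$ and
    $(1-2\gamma)^\beta\le1-2\gamma\beta$ we get
    \[
        \kappa\le\frac{e^{1/2}}{2\gamma\beta}\le\frac{1+M_1}{\gamma}.
    \]
    So \eqref{eq:main} has the same powers of $\gamma$ as the bounds in
    \cite{mcpg}. For a mean field policy with marginals in $[\alpha,1-\alpha]$ we
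    may take $M_1=n\log(1/\alpha)$, and then $\kappa=O(n/\gamma)$. The bias bound
    of \cite{mcpg} has $\chi/\gamma$ in place of $\kappa$, where
    $1+\chi^2=\sum_x\nu(x)^2/p_\theta(x)$ for the initial distribution $\nu$. For
    the worst starting point, $1+\chi^2\ge2^n$.

    A good start can also be exploited. If $\chi$ is a uniform bound for all
    chains, the Cauchy--Schwarz inequality against the stationary chain gives
    $\E\norm{P^rh(x_j)}\le\sqrt{1+\chi^2}\,(1-2\gamma)^r$. Since
    \eqref{eq:key} is needed only in expectation, $M_1$ may then be replaced by
    $\log(1+\chi^2)$ in $\kappa$.
\end{remark}

\section{Discussion of the hypotheses}\label{sec:scope}
The statement in \cite{mcpg} could be read more broadly in two ways, and one
example shows that both readings are false. Take $n=d=k=\lambda=1$, $f(x)=-x$,
$T\equiv1$ and $p_\theta(x)=(2+x\sin\theta)/4$. Let the Metropolis--Hastings
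proposal flip $x$ with probability $1/4$. Assumption~\ref{asm} holds,
$\gamma=1/6$, and
\[
    L_\lambda'(\theta)=\frac{\cos\theta}{4}\log\frac{2+\sin\theta}{2-\sin\theta}>0
    \qquad\text{for }0<\theta<\pi/2 .
\]

\subsection{Large initial stepsizes}
The condition $c\le1/(2l)$ alone does not give \eqref{eq:goal2} uniformly in $m$
and $\tau$. Let $\tau=2$, $\theta^1=\pi/4$ and $g=L_\lambda'(\theta^1)$. The
second iterate is $\theta^1-c\sqrt m\,g-c\sqrt m\,\xi$. Let $m\to\infty$ along
integers for which $c\sqrt m\,g\to0$ modulo $2\pi$. By Lemma~\ref{lem:error},
$m\,\E\xi^2\le18G^2\kappa$. As $L_\lambda'$ is periodic and Lipschitz, for a small
fixed $c$ the left side of \eqref{eq:goal2} is eventually at least $g^2/4$. The
right side tends to zero.

\subsection{Keeping only the final states}
The implementation \cite[Algorithm~3]{mcpg} differs from the model analyzed in
that paper and in Section~\ref{sec:sampling}. It runs $mk$ independent chains for
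$r$ steps and keeps only their final states.

Theorem~\ref{thm} holds unchanged for this sampler when
$r\ge(M_1/2+\log m)/(2\gamma)$. Indeed, for $h$ as in Lemma~\ref{lem:chain}, the
$mk$ independent vectors $h(s_i^j)$ then have means of norm at most $1/m$ by
\eqref{eq:pointwise}. Therefore $\norm{\E\av{h}}\le1/m$ and
$\E\norm{\av{h}}^2\le1/m^2+1/(mk)$. Since $\kappa\ge1$, this gives
Lemma~\ref{lem:chain}, and the proof uses nothing else about the sampler.

Some condition on $r$ is necessary. In the example, let $r=1$ and start the chains
at $x=1$, where the filter returns them after each iteration. For
$0\le\theta\le\pi/2$, put $s=\sin\theta$. A sample equals $-1$ with probability
$q=(2-s)/(8+4s)$, so
\[
    \E\bar g=\cos\theta\left[\frac{1-q}{2+s}\log\frac{2+s}{4}
        -\frac{q}{2-s}\log\frac{2-s}{4}\right].
\]
The bracket is negative at $s=0$ and positive at $s=1$. Hence $\E\bar g$ vanishes
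at some $\theta^*\in(0,\pi/2)$. Take $\theta^1=\theta^*$ and $\eta_t=1/(2l)$. The
variance of $\bar g$ is $O(1/m)$, so by induction each $\theta^t$ tends to
$\theta^*$ in probability as $m\to\infty$. Then \eqref{eq:goal1} would give
$L_\lambda'(\theta^*)^2=O(1/\tau)$ for all $\tau$, a contradiction.

\section{Conclusion}\label{sec:conclusion}
The convergence theorem for MCPG follows from the first-moment estimate
\eqref{eq:key} and the usual descent inequality. Because \eqref{eq:key} holds from
every state, it bounds the variance as well as the bias, and it is unaffected by
restarts from filtered samples. The dependence on $\gamma$ remains, and estimating
the gap for the proposals used in practice is a separate question.

\end{document}
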